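\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\operatorname{dist}}

\title{Distributional Control of Joint Markov Decision Processes\\ without a Unique Optimal Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint Markov decision process (JMDP) specifies how the outcomes of different actions depend on one another. Prior work proved that greedy distributional value iteration in a JMDP converges when the optimal policy is unique. This paper treats arbitrary optimal ties. We show that the iteration converges for every tie rule and every initialization if and only if all optimal selectors have the same joint return laws, and that the error is then $O(\gamma^k)$. When rewards take finitely many values, an explicit finite number of moments determines whether this condition holds, so it is decidable for rational data. For the single rule that picks the lowest greedy index, we prove that convergence is undecidable, already with twelve states. Finally, we give a modified Bellman operator that needs no condition on the JMDP. It has no memory or tuning parameter, its means follow ordinary value iteration, and its iterates converge to an exactly optimal joint return law at the sharp rate $\gamma^k$ in every Wasserstein distance of finite order.
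\end{abstract}

\section{Introduction}

Two optimal policies of a Markov decision process (MDP) have the same expected return, but their return distributions may differ. Ordinary value iteration is unaffected by this difference. Distributional value iteration copies the whole law of whichever action currently has the largest estimated mean, so an arbitrarily small error in the means can change its output by a fixed amount. Exact ties are common. They occur whenever an environment offers two symmetric routes to a goal.

\citet{kaya-joint} introduced joint MDPs (JMDPs), in which each state draws a table containing the outcomes of all actions. \citet[Theorem~1]{kaya-control} then proved that greedy iteration on joint return laws converges if every state has exactly one optimal action. With ties, they obtained convergence of the first two moments, provided that all optimal selectors have the same second moments. Some hypothesis is needed, because greedy iteration can oscillate even for scalar returns \citep{c51,bringas}. These results leave open which hypothesis is necessary, whether it can be checked, and whether a change to the operator can remove it while keeping the limit exactly optimal.

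We answer these questions for finite JMDPs. We first keep the greedy operator and replace uniqueness by a necessary and sufficient condition. This condition is an identity between distributions, and we reduce it to finitely many moments through a bound on the order of vanishing of moment generating functions. We then show that no effective criterion exists once the tie rule is fixed, because the vanishing error of value iteration can simulate a counter machine. Our modified operator prevents this error from deciding ties. All four theorems also hold for ordinary scalar distributional value iteration.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We characterize the JMDPs on which greedy iteration converges under every tie rule, and give an explicit geometric rate (Theorem~\ref{thm:exact}). This strictly extends the convergence theorem of \citet{kaya-control}.
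\item We prove that finitely many moments determine whether two selectors have the same joint return laws when the reward set is finite (Theorem~\ref{thm:moments}).
\item We prove that convergence from every initialization under the lowest-index rule is $\Pi^1_1$-complete, and that convergence from the zero initialization is undecidable (Theorem~\ref{thm:hard}).
\item We define an operator that converges to an optimal joint law at rate $\gamma^k$ on every finite JMDP (Theorem~\ref{thm:uncond}).
\end{itemize}

\section{Related work}

\noindent\textbf{Greedy distributional control.} For scalar returns, \citet{c51} showed that greedy iterates approach the set of laws of nonstationary optimal policies, and gave a tie rule under which they alternate. The necessity part of Theorem~\ref{thm:exact} extends the idea of their example to every instance that violates our condition. Convergence under a unique optimal policy appears in \citet[Chapter~7]{book}, and has been extended to joint laws \citep{kaya-control} and to partial observation \citep{preuett}. The sufficiency part of Theorem~\ref{thm:exact} is a quantitative, distributional form of the common fixed-point argument of \citet[Proposition~2]{kaya-control}. Most recently, \citet{bringas} proved convergence of moment iteration under uniqueness, and gave an instance with ties on which it fails for every greedy rule.

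\medskip
\noindent\textbf{Regularization and action elimination.} \citet{jhaveri} obtain convergent scalar iterates through entropy regularization, and their results cover general state spaces. At a fixed temperature their $p$-Wasserstein bound has order $k\gamma^{k/p}$. An optimal law is recovered in a second limit, as the temperature vanishes. Our operator is restricted to finite spaces and reaches an optimal law in a single limit. Its choice of action is based on the classical idea of eliminating actions by a Bellman residual \citep{macqueen}, and its analysis uses the moment argument of \citet{khasminskii}.

\medskip
\noindent\textbf{Moments of returns.} Return moments satisfy closed Bellman equations \citep{sobel,kaya-joint}. Matching $n$ moments determines a bounded scalar law up to Wasserstein error $O(1/n)$, a fact used for distributional dynamic programming by \citet{bringas}. We need exact equality of laws. Our proof adapts the determinant method for zero estimates of differential systems, known as Shidlovskii's lemma \citep{shidlovskii}, to the Bellman equation.

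\medskip
\noindent\textbf{Computation by value iteration.} Piecewise affine maps can simulate machines, with tapes stored in Cantor sets \citep{koiran}, and their global properties are undecidable \citep{blondel}. For Bellman operators, \citet{balaji} proved that finding a finite-horizon optimal action is EXPTIME-complete, using a common offset to remove subtraction. \citet{varonka} proved decidability of several reachability problems. \citet{vahanwala} embedded linear recurrences in ergodic Markov chains by perturbing a rank-one stochastic matrix. Our reduction uses the Cantor encoding, the offset, and the perturbation. We know of no earlier undecidability result for the convergence of distributional value iteration.

\section{Preliminaries}

\begin{definition}
A finite JMDP consists of a finite state set $\cS$, an action set $\cA=\{1,\ldots,|\cA|\}$, a discount $\gamma\in(0,1)$, and for each $s\in\cS$ a law $J(\cdot\mid s)$ of a table $((R^a,S'^a))_{a\in\cA}$ with entries in $[0,1]\times\cS$. It is \emph{rational} if $\gamma$ is rational and each $J(\cdot\mid s)$ has finite support, with rational rewards and probabilities.
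\end{definition}

The Bellman operator of the marginal MDP is
\begin{equation}
(Tq)(s,a)=\bE_{J(\cdot\mid s)}\Bigl[R^a+\gamma\max_b q(S'^a,b)\Bigr].
\end{equation}
It is a $\gamma$-contraction in the sup norm, with fixed point $Q^*$. Put $V^*(s)=\max_aQ^*(s,a)$ and $\cA^*(s)=\arg\max_aQ^*(s,a)$. A \emph{selector} is a map $\cS\to\cA$. The set $\Sigma^*$ of optimal selectors consists of those with $\sigma(s)\in\cA^*(s)$ for all $s$. The gap to the suboptimal actions is
\begin{equation}
\Delta=\min\{V^*(s)-Q^*(s,a): s\in\cS,\ a\notin\cA^*(s)\}>0,
\end{equation}
with $\Delta=\infty$ if every action is optimal.

\section{JMDPs and joint return laws}

We use the framework of \citet{kaya-control}. Let $d=|\cA|$, and call the elements of $\cH=(\cS\times\cA)^d$ configurations. Every statement and proof below is also valid with $d=1$, which gives scalar distributional value iteration.

One step from $h=((s_i,a_i))_{i=1}^d$ under a selector $\pi$ is generated as follows. An independent table is drawn at each distinct state in $h$. Coordinate $i$ reads the entry $(R_i,S_i')$ of action $a_i$ in the table at $s_i$. The result is the reward vector $R=(R_i)_i$ and the configuration $H'=((S_i',\pi(S_i')))_i$.

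Fix $p\in[1,\infty)$. Let $\cE_p$ be the set of families $\eta=(\eta(h))_{h\in\cH}$ of laws on $\bR^d$ with finite $p$th moments such that the $i$th marginal of $\eta(h)$ depends only on the pair $h_i$. Write $Q_\eta(h_i)$ for the mean of this marginal. The space $\cE_p$ is complete under
\begin{equation}
D_p(\eta,\zeta)=\max_{h\in\cH}W_p(\eta(h),\zeta(h)),
\end{equation}
where $W_p$ is the Wasserstein distance for the sup norm on $\bR^d$. Jensen's inequality gives $\|Q_\eta-Q_\zeta\|_\infty\le D_p(\eta,\zeta)$.

Define $(\cT^\pi\eta)(h)=\Law(R+\gamma Z)$, where $Z$ has conditional law $\eta(H')$ given $(R,H')$. By \citet[Proposition~1]{kaya-control}, and \citet{c51} for $d=1$, this operator maps $\cE_p$ into itself and satisfies
\begin{equation}\label{eq:contraction}
D_p(\cT^\pi\eta,\cT^\pi\zeta)\le\gamma D_p(\eta,\zeta).
\end{equation}
Its fixed point $\eta^\pi$ is the family of joint return laws of $\pi$. These laws are supported in the cube $[0,(1-\gamma)^{-1}]^d$, and $Q_{\eta^\sigma}=Q^*$ for $\sigma\in\Sigma^*$. The joint law of all action returns at $s$ is the member indexed by $h_s=((s,a))_{a\in\cA}$.

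We will also translate laws before a backup. For $c:\cS\times\cA\to\bR$, write $c(h)=(c(h_i))_i$, and let $(\eta\oplus c)(h)$ be the translate of $\eta(h)$ by $c(h)$. Then $\eta\oplus c\in\cE_p$. Consider any recursion
\begin{equation}\label{eq:general}
\eta_{j+1}=\cT^{\pi_j}(\eta_j\oplus c_j).
\end{equation}
Induction on $n$ gives, for $0\le n\le k$,
\begin{equation}\label{eq:unroll}
\eta_k(h)=\Law\Bigl(\sum_{t=0}^{n-1}\gamma^tR_t+\sum_{t=1}^{n}\gamma^tc_{k-t}(H_t)+\gamma^nZ\Bigr).
\end{equation}
Here $H_0=h$, the pair $(R_t,H_{t+1})$ is one step from $H_t$ under $\pi_{k-1-t}$, and $Z$ has conditional law $\eta_{k-n}(H_n)$ given the path.

\begin{lemma}\label{lem:burn}
Suppose that $|c_j(s,\pi_j(s))|\le B\gamma^j$ for all $j$ and $s$ in \eqref{eq:general}. Then, for every selector $\sigma$ and every $k$,
\begin{equation}
D_p(\eta_k,\eta^\sigma)\le\gamma^k\bigl(D_p(\eta_0,\eta^\sigma)+kB\bigr)+(1-\gamma)^{-1}.
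\end{equation}
\end{lemma}
\begin{proof}
Take $n=k$ in \eqref{eq:unroll}. Deleting the middle sum moves the vector by at most $kB\gamma^k$. Replacing $Z$ by an optimally coupled sample of $\eta^\sigma(H_k)$ moves it by at most $\gamma^kD_p(\eta_0,\eta^\sigma)$ in $L^p$. The resulting vector lies in $[0,(1-\gamma)^{-1}]^d$, which also contains the support of $\eta^\sigma(h)$.
\end{proof}

\section{Risk-neutral JMDP optimality under ties}

A selector $\pi$ is greedy for $\eta$ if $\pi(s)\in\arg\max_aQ_\eta(s,a)$ for every $s$. A \emph{greedy rule} $G$ assigns a greedy selector to each $\eta\in\cE_p$ and defines the operator $\cT_G\eta=\cT^{G(\eta)}\eta$. More generally, a \emph{greedy trajectory} is a sequence $\eta_{k+1}=\cT^{\pi_k}\eta_k$ in which $\pi_k$ is greedy for $\eta_k$. Its means $q_k=Q_{\eta_k}$ satisfy $q_{k+1}=Tq_k$. Hence
\begin{equation}\label{eq:eventually}
\pi_k\in\Sigma^*\quad\text{whenever}\quad 2\gamma^k\|q_0-Q^*\|_\infty<\Delta.
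\end{equation}

\begin{proposition}\label{prop:trajectory}
A greedy trajectory converges in $D_p$ if and only if $\eta^\sigma$ is the same for all selectors $\sigma$ that it uses infinitely often. This common family is then its limit.
\end{proposition}
\begin{proof}
Suppose that $\eta_k\to\zeta$ and that $\pi_k=\sigma$ infinitely often. Passing to the limit along these indices gives $\zeta=\cT^\sigma\zeta$, so $\zeta=\eta^\sigma$. Conversely, there are finitely many selectors, so from some time on only the recurring ones are used. If they share a fixed point, \eqref{eq:contraction} contracts the distance to it at every later step.
\end{proof}

The recurring selectors depend on the initialization and the tie rule. The next condition depends only on the JMDP, and holds trivially when the optimal policy is unique.

\begin{condition}[Common joint law across optimal selectors]\label{cond:law}
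There is a family $\eta^*$ such that $\eta^\sigma=\eta^*$ for every $\sigma\in\Sigma^*$.
\end{condition}

\begin{theorem}\label{thm:exact}
For every finite JMDP and every $p\in[1,\infty)$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition~\ref{cond:law} holds.
\item For every greedy rule $G$ and every $\eta_0\in\cE_p$, the sequence $\cT_G^k\eta_0$ converges in $D_p$.
\item No operator $\cT_G$ has an orbit of least period two.
\end{enumerate}
In this case every greedy trajectory satisfies, for all $k\ge0$,
\begin{equation}\label{eq:rate}
D_p(\eta_k,\eta^*)\le\Bigl(1+\frac{2}{\gamma(1-\gamma)\Delta}\Bigr)\gamma^kD_p(\eta_0,\eta^*).
\end{equation}
\end{theorem}
\begin{proof}
Assume (a), put $E_0=D_p(\eta_0,\eta^*)$, and let $K\ge0$ be least with $2\gamma^KE_0<\Delta$. If $K\ge1$, then $\gamma^{-K}\le2E_0/(\gamma\Delta)$. Lemma~\ref{lem:burn} with $B=0$ gives
\begin{equation}
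D_p(\eta_k,\eta^*)\le\gamma^k\Bigl(E_0+\frac{\gamma^{-K}}{1-\gamma}\Bigr)\qquad(k\le K),
\end{equation}
which proves \eqref{eq:rate} for $k\le K$. If $K=0$, that range is trivial. For $k\ge K$ we have $\pi_k\in\Sigma^*$ by \eqref{eq:eventually}. Thus $\cT^{\pi_k}$ fixes $\eta^*$, and \eqref{eq:contraction} extends \eqref{eq:rate} to all $k$. This proves (b), which clearly implies (c).

Suppose that (a) fails, and choose $\sigma,\tau\in\Sigma^*$ with $\eta^\sigma\ne\eta^\tau$. The nonempty closed set $\{\eta:Q_\eta=Q^*\}$ is invariant under $\cT^\sigma$ and $\cT^\tau$. It therefore contains a fixed point $\zeta$ of the contraction $\cT^\tau\cT^\sigma$. Put $\zeta'=\cT^\sigma\zeta$. If $\zeta'=\zeta$, both operators fix $\zeta$, contrary to $\eta^\sigma\ne\eta^\tau$. Hence $\zeta$ and $\zeta'$ are distinct families with mean $Q^*$, and there is a greedy rule with $G(\zeta)=\sigma$ and $G(\zeta')=\tau$. Its operator exchanges $\zeta$ and $\zeta'$, so (c) fails.
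\end{proof}

\subsection{A finite moment test}

Condition~\ref{cond:law} compares laws that typically have uncountable support. We show that finitely many moments suffice for the comparison. The required order does not depend on the discount, the probabilities, or the numerical values of the rewards.

\begin{lemma}\label{lem:zero}
Let $\Lambda\subset\bR$ have at most $m$ elements. Let $A(t)$ be an $n\times n$ matrix whose entries are linear combinations of the functions $e^{\lambda t}$, $\lambda\in\Lambda$, and suppose that $A(0)$ is stochastic. Let $\Phi:\mathbb C\to\mathbb C^n$ be entire with $\Phi(t)=A(t)\Phi(\gamma t)$, and let $w_0$ be a constant row vector. If $f=w_0\Phi$ vanishes at $0$ to order at least $N=m^{n(n-1)/2}$, then $f\equiv0$.
\end{lemma}
\begin{proof}
We may assume $w_0\ne0$. Define row vectors by $w_{j+1}(\gamma t)=w_j(t)A(t)$. Induction gives
\begin{equation}\label{eq:rows}
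w_j(t)\Phi(t)=f(\gamma^{-j}t).
\end{equation}
The entries of $w_j$ are combinations of $e^{\lambda t}$ with $\lambda\in\Lambda_j$, where $\Lambda_0=\{0\}$ and $\Lambda_{j+1}=\gamma^{-1}(\Lambda_j+\Lambda)$. In particular, $|\Lambda_j|\le m^j$.

Let $r\le n$ be maximal such that $w_0,\ldots,w_{r-1}$ are linearly independent over the field of meromorphic functions, and let $U$ be the matrix with these rows. Each $r\times r$ minor of $U$ is a combination of at most $m^{0+1+\cdots+(r-1)}\le N$ distinct exponentials. By the Vandermonde determinant, a nonzero such combination vanishes at $0$ to order at most $N-1$. Choose a set $I$ of $r$ columns for which $\det U_I$ has the least order at $0$, and put $B=U_I^{-1}U$. By Cramer's rule, each entry of $B$ is zero or, up to sign, a maximal minor of $U$ divided by $\det U_I$. Thus $B$ is holomorphic at $0$. Since $B_I$ is the identity, $B(0)$ has rank $r$.

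The rows of $U(t)A(t)$ are $w_1(\gamma t),\ldots,w_r(\gamma t)$. By maximality of $r$, they lie in the row span of $U(\gamma t)$. Hence
\begin{equation}
B(t)A(t)=C(t)B(\gamma t)
\end{equation}
for a meromorphic $r\times r$ matrix $C$. Restricting to the columns in $I$ gives $C=(BA)_I$, so $C$ is holomorphic at $0$. If $y$ is a left eigenvector of $C(0)$, then $yB(0)\ne0$ is a left eigenvector of $A(0)$ with the same eigenvalue. All eigenvalues of $C(0)$ therefore have modulus at most one.

Put $g=B\Phi$, so that $g(t)=C(t)g(\gamma t)$. By \eqref{eq:rows}, $U\Phi$ vanishes at $0$ to order at least $N$, while $U_I^{-1}$ has a pole of order at most $N-1$. Thus $g(0)=0$. If $g\not\equiv0$, its first nonzero Taylor coefficient $g_\nu$ has $\nu\ge1$ and satisfies $g_\nu=\gamma^\nu C(0)g_\nu$. This gives $C(0)$ the eigenvalue $\gamma^{-\nu}>1$, a contradiction. Hence $U\Phi=U_Ig\equiv0$, and its first coordinate is $f$.
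\end{proof}

\begin{theorem}\label{thm:moments}
Suppose that all rewards lie in a set of $\kappa$ values, and put $N=\kappa^{d|\cH|(2|\cH|-1)}$. Two selectors satisfy $\eta^\sigma=\eta^\tau$ if and only if, for every $h$, the laws $\eta^\sigma(h)$ and $\eta^\tau(h)$ have the same mixed moments of total degree less than $N$. For rational JMDPs, this equality and the three properties in Theorem~\ref{thm:exact} are decidable.
\end{theorem}
\begin{proof}
Equal laws have equal moments. For the converse, fix $\theta\in\bR^d$ and define
\begin{equation}
\Phi^\sigma_h(t)=\int e^{t\langle\theta,z\rangle}\,\eta^\sigma(h)(dz),\qquad
A^\sigma_{hh'}(t)=\bE\bigl[e^{t\langle\theta,R\rangle}\one\{H'=h'\}\bigr],
\end{equation}
where $(R,H')$ is one step from $h$ under $\sigma$. The function $\Phi^\sigma$ is entire because returns are bounded, and the Bellman equation gives $\Phi^\sigma(t)=A^\sigma(t)\Phi^\sigma(\gamma t)$. Apply Lemma~\ref{lem:zero} to the block diagonal system for $(\Phi^\sigma,\Phi^\tau)$, with $n=2|\cH|$ and $m=\kappa^d$. If the stated moments agree, $\Phi^\sigma_h-\Phi^\tau_h$ vanishes to order at least $N$ and is therefore zero. Since $\theta$ and $h$ are arbitrary, $\eta^\sigma=\eta^\tau$.

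For a multi-index of degree $j\ge1$, expand the corresponding monomial in $R+\gamma Z$. The vector of its moments, indexed by $\cH$, solves a linear system with the invertible matrix $\mathrm{Id}-\gamma^jA^\sigma(0)$. The right-hand side involves only the one-step laws and moments of lower degree. For rational data, all moments can thus be computed exactly. The same holds for $Q^*=\max_\pi Q_{\eta^\pi}$ and hence for $\Sigma^*$. It remains to compare finitely many pairs of selectors.
\end{proof}

\subsection{Undecidability for a fixed tie rule}

A particular rule may converge even when Condition~\ref{cond:law} fails. One might therefore seek a weaker criterion for the usual rule $G_0$, which picks the greedy action of lowest index. We show that no such criterion can be both exact and effective. Recall that a $\Pi^1_1$ property is defined by a universal quantifier over the reals followed by an arithmetical condition, and that $\Sigma^1_1$ is the class of complements. A $\Pi^1_1$-complete set is not arithmetical. In particular, neither it nor its complement is recursively enumerable.

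A \emph{machine} has finitely many locations $0,1,2,\ldots$ and two nonnegative integer counters. At each step it reads its location $\ell$, bits $b_1,b_2$ that equal one when the respective counters are positive, and a choice bit $b$. A finite table then specifies a new location $\ell'$ and increments $i_1,i_2\in\{-1,0,1\}$, never decrementing a zero counter. Termination is represented by a sink location other than $0$. Each infinite sequence of choice bits determines a run from location $0$ with zero counters. The run is \emph{recurring} if it visits location $0$ infinitely often.

We use two known facts. Deciding whether a machine has a recurring run is $\Sigma^1_1$-hard \citep{alur}. For machines that ignore the choice bit, halting is undecidable \citep{minsky}. Recurrence is then also undecidable for such machines, since we can arrange that a machine returns to its initial configuration after halting and otherwise never revisits location $0$.

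Let $\mathcal L$ be the class of functions $\bR^9\to\bR$ built from the coordinates by rational linear combinations and maxima. These functions are positively homogeneous. Given $F_1,\ldots,F_{10}\in\mathcal L$, put $F=(F_1,\ldots,F_9)$. We call $x\in\bR^9$ \emph{oscillating} if each of the inequalities $F_{10}(F^k(x))>0$ and $F_{10}(F^k(x))\le0$ holds for infinitely many $k$.

\begin{lemma}\label{lem:machine}
From a machine one can compute $F_1,\ldots,F_{10}\in\mathcal L$ such that a recurring run exists if and only if some point is oscillating. If the machine ignores the choice bit, this holds if and only if $x^\circ=(0,1,1,0,0,1,1,0,1)$ is oscillating.
\end{lemma}
\begin{proof}
We first use points $v=(\ell,x_1,x_2,y,\bar y,z,\bar z)\in\bR^7$. The coordinate $x_j$ stores a counter value $c$ as $2^{-c}$. The coordinate $\bar y$ stores the choice bits, $y$ stores those not yet read, and $z,\bar z$ control restarts. Let $\Omega$ be the union of the boxes
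\begin{equation}
\{\ell\}\times I_1\times I_2\times I_y\times[0,1]\times I_z\times[0,1],
\end{equation}
where $\ell$ is a location, $I_1,I_2,I_z\in\{[0,\tfrac12],\{1\}\}$, and $I_y\in\{[0,\tfrac13],[\tfrac23,1]\}$. On a given box, set $b_j=\one\{x_j\le\tfrac12\}$ and $b=\one\{y\ge\tfrac23\}$, and read $(\ell',i_1,i_2)$ from the machine's table. Define
\begin{equation}
f(v)=\begin{cases}
(0,1,1,\bar y,\bar y,\bar z/2,\bar z/2),&z=1,\\
(\ell',\,2^{-i_1}x_1,\,2^{-i_2}x_2,\,3y-2b,\,\bar y,\,2^{\one\{\ell=0\}}z,\,\bar z),&z\le\tfrac12.
\end{cases}
\end{equation}
We call the first case a restart. Two restarts are never consecutive.

A recurring run exists if and only if some orbit of $f$ stays in $\Omega$ and restarts infinitely often. Indeed, given a recurring run with choice bits $\beta_1,\beta_2,\ldots$, put $\bar y=\sum_t2\beta_t3^{-t}$ and start at $(0,1,1,\bar y,\bar y,1,1)$. After the $j$th restart we have $z=2^{-j}$. The orbit then follows the run inside $\Omega$ until it has executed $j$ steps at location $0$, and restarts again. Conversely, consider any orbit in $\Omega$ with infinitely many restarts. The value $\bar y$ is constant, each restart resets the first five coordinates to the same values, and between restarts their updates do not depend on $z,\bar z$. The segments between restarts therefore follow prefixes of one run. After the $j$th restart we have $z\le2^{-j}$, so the next restart requires at least $j$ visits to location $0$. The run is thus recurring.

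We next extend $f$ to $\bR^7$. On each box $C$ it agrees with a rational affine map $f_C$. Distinct boxes are at distance at least $1/3$ in the sup norm. Choose an integer $M\ge6\max_C\max_{v\in\Omega}\|f_C(v)\|_\infty$, and define
\begin{equation}
\tilde f_i(v)=\min_C\bigl[f_{C,i}(v)+M\dist(v,C)\bigr],\qquad 1\le i\le7.
\end{equation}
Then $\tilde f=f$ on $\Omega$. Add an eighth coordinate $w$, and use the update and output
\begin{equation}\label{eq:alarm}
(v,w)\mapsto\bigl(\tilde f(v),\,2|w|+\dist(v,\Omega)\bigr),\qquad o(v,w)=\min\{1,2z-1\}-|w|.
\end{equation}
If $w$ is ever nonzero, then $|w|\to\infty$ and the output is eventually negative. Otherwise the orbit stays in $\Omega$, and the output is positive exactly at restarts. The output therefore oscillates exactly on the orbits that start with $w=0$, stay in $\Omega$, and restart infinitely often.

The sup-norm distance to a box is a maximum of affine functions. Hence all functions in \eqref{eq:alarm} are built from the coordinates and the constant $1$ by rational linear combinations and maxima. Replace this constant by $|\lambda|$, where $\lambda$ is a ninth coordinate that the update leaves unchanged. Let $F$ be the resulting update and $F_{10}$ the resulting output. If $\lambda\ne0$, then $(v,w)/|\lambda|$ follows \eqref{eq:alarm} and the output keeps its sign. If $\lambda=0$, the output is never positive. This proves the first claim. For the second, take all choice bits equal to zero.
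\end{proof}

\begin{theorem}\label{thm:hard}
Fix a rational $\gamma\in(0,1)$, and consider rational JMDPs with twelve states and discount $\gamma$. The number of actions is part of the input.
\begin{enumerate}[label=(\alph*)]
\item Deciding whether $\cT_{G_0}^k\eta_0$ converges for every $\eta_0\in\cE_p$ is $\Pi^1_1$-complete.
\item Convergence from the family $\eta_0(h)=\delta_0$ is undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the functions of Lemma~\ref{lem:machine}. Every function in $\mathcal L$ can be written effectively as a difference of two maxima of rational linear forms. This follows by induction, since a sum of maxima is a maximum of sums and
\[
\max(f-g,f'-g')=\max(f+g',f'+g)-(g+g').
\]
Let $g_0$ be the sum of the ten subtracted terms. Repeating forms if necessary, we obtain
\begin{equation}
F_i=g_i-g_0\quad(1\le i\le10),\qquad g_i=\max_{1\le a\le m}L_{i,a}\quad(0\le i\le10),
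\end{equation}
with rational linear forms $L_{i,a}$.

The JMDP has core states $0,\ldots,9$, a test state $\star$, an entry state $e$, and actions $1,\ldots,2m$. For a core state $i$ and $a\le m$, put $L_{i,m+a}=L_{i,a}$. Put $L_{\star,a}=L_{0,a}$ and $L_{\star,m+a}=L_{10,a}$. For a vector $u$ indexed by the core, let $\bar u$ be its average and let $x(u)=(u_i-u_0)_{i=1}^9$. Choose a rational $\alpha>0$ so small that all the linear forms
\begin{equation}
u\mapsto\bar u+\alpha L_{s,a}(x(u)),\qquad s\ne e,
\end{equation}
have positive coefficients. The coefficients of each form sum to one, because $x$ vanishes on constant vectors. We use them as the transition probabilities from $(s,a)$ to the core. Every action at $e$ leads to $\star$, and the successors within a table are independent.

Set $V(i)=\frac1{2(1-\gamma)}-\frac18x_i^\circ$ for $1\le i\le9$, and $V(s)=\frac1{2(1-\gamma)}$ at the other states. The rewards at $s$ are
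\begin{equation}
R^a=V(s)-\gamma V(S'^a)+\xi\,\one\{s=\star,\ a>m\}\in[0,1],
\end{equation}
where $\xi$ is uniform on $\{-\tfrac14,\tfrac14\}$, shared within the table, and independent of the successors. The terms in $V$ telescope along every path. Under a selector $\sigma$, a coordinate starting at a core state $s$ has return $V(s)$. A coordinate starting at $(\star,a)$ has return $V(\star)+\xi_0\one\{a>m\}$, and one starting at $e$ has return $V(e)+\gamma\xi_1\one\{\sigma(\star)>m\}$. Here $\xi_0,\xi_1$ are independent copies of $\xi$, common to all coordinates. Consequently,
\begin{equation}\label{eq:bit}
\eta^\sigma=\eta^\tau\quad\Longleftrightarrow\quad\one\{\sigma(\star)>m\}=\one\{\tau(\star)>m\}.
\end{equation}

Along a trajectory of $\cT_{G_0}$, put $u^{(k)}_i=\max_aq_k(i,a)-V(i)$ on the core, and $x^{(k)}=x(u^{(k)})$. For $s\ne e$,
\begin{equation}
q_{k+1}(s,a)=V(s)+\gamma\bar u^{(k)}+\gamma\alpha L_{s,a}(x^{(k)}).
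\end{equation}
Maximizing over $a$ and subtracting the row of state $0$ gives $x^{(k+1)}=\gamma\alpha F(x^{(k)})$. By homogeneity, $x^{(k)}=(\gamma\alpha)^kF^k(x^{(0)})$. Moreover, $\pi_{k+1}(\star)>m$ exactly when $g_{10}(x^{(k)})>g_0(x^{(k)})$, that is, when $F_{10}(F^k(x^{(0)}))>0$. Proposition~\ref{prop:trajectory} and \eqref{eq:bit} show that the trajectory diverges if and only if $x^{(0)}$ is oscillating. Every $x^{(0)}\in\bR^9$ arises from a family of point masses, and the zero family gives $x^{(0)}=x^\circ/8$. Lemma~\ref{lem:machine} now proves (b) and the hardness in (a).

For membership in $\Pi^1_1$, Proposition~\ref{prop:trajectory} restates the property in (a) as follows: for every real vector $q_0$ there is $K$ such that $\eta^{\pi_j}=\eta^{\pi_k}$ for all $j,k\ge K$. The selector $\pi_k$ is determined by finitely many rational affine inequalities in $q_0$, computable from $k$. Equality of the laws is decidable by Theorem~\ref{thm:moments}. The condition following the real quantifier is therefore arithmetical.
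\end{proof}

\section{Unconditional joint distributional control}

A different tie rule cannot restore convergence in general \citep[Proposition~2]{bringas}. We therefore relax greediness. The modified backup takes the shape of the continuation law from the first action that the Bellman residual does not rule out, and takes its mean from the greedy action. For $\eta\in\cE_p$, put
\begin{equation}
\varepsilon(\eta)=\frac{\|TQ_\eta-Q_\eta\|_\infty}{1-\gamma},\qquad c_\eta(s,a)=\max_bQ_\eta(s,b)-Q_\eta(s,a),
\end{equation}
and define
\begin{equation}
\pi_\eta(s)=\min\{a:c_\eta(s,a)\le2\varepsilon(\eta)\},\qquad\widehat\cT\eta=\cT^{\pi_\eta}(\eta\oplus c_\eta).
\end{equation}
Beyond a greedy backup, this requires one scalar Bellman backup and a translation. It does not use the gap or the iteration number. Let $\sigma^\circ(s)=\min\cA^*(s)$ and $\eta^\circ=\eta^{\sigma^\circ}$. Any optimal selector can play the role of $\sigma^\circ$ if the actions are ordered separately at each state.

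\begin{theorem}\label{thm:uncond}
Consider any finite JMDP, any $p\in[1,\infty)$, and any $\eta_0\in\cE_p$. Put $\eta_k=\widehat\cT^k\eta_0$ and $\varepsilon_0=\varepsilon(\eta_0)$, and let $K\ge0$ be least with $4\gamma^K\varepsilon_0<\Delta$. Then $Q_{\eta_{k+1}}=TQ_{\eta_k}$ for all $k$, and $\pi_{\eta_k}=\sigma^\circ$ for $k\ge K$. For all $k\ge0$,
\begin{equation}\label{eq:uncond}
D_p(\eta_k,\eta^\circ)\le\gamma^k\Bigl[D_p(\eta_0,\eta^\circ)+2\varepsilon_0\Bigl(K+\frac{2}{\gamma(1-\gamma)\Delta}+d\lceil p\rceil\Bigr)\Bigr].
\end{equation}
The family $\eta^\circ$ is the unique fixed point of $\widehat\cT$. If the optimal policy is unique, then $\widehat\cT\eta_k=\cT_G\eta_k$ for all $k\ge K$ and every greedy rule $G$.
\end{theorem}
\begin{proof}
Write $q_k$, $c_k$, and $\pi_k$ for the objects associated with $\eta_k$. The family $\eta_k\oplus c_k$ has mean $\max_bq_k(s,b)$ at every pair $(s,a)$, so $q_{k+1}=Tq_k$. Contraction of $T$ gives
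\begin{equation}\label{eq:residual}
\|q_k-Q^*\|_\infty\le\varepsilon(\eta_k)\le\gamma^k\varepsilon_0.
\end{equation}
It follows that $c_k(s,a)$ is within $2\varepsilon(\eta_k)$ of $V^*(s)-Q^*(s,a)$. Every optimal action therefore passes the test defining $\pi_k$. For $k\ge K$, a suboptimal action has $c_k(s,a)\ge\Delta-2\varepsilon(\eta_k)>2\varepsilon(\eta_k)$ and fails it. Hence $\pi_k=\sigma^\circ$ for $k\ge K$.

For every $j$ we have $0\le c_j(s,\pi_j(s))\le2\varepsilon_0\gamma^j$. If $K\ge1$, then $\gamma^{-K}\le4\varepsilon_0/(\gamma\Delta)$, and Lemma~\ref{lem:burn} yields
\begin{equation}\label{eq:early}
D_p(\eta_k,\eta^\circ)\le\gamma^k\Bigl[D_p(\eta_0,\eta^\circ)+2\varepsilon_0\Bigl(K+\frac{2}{\gamma(1-\gamma)\Delta}\Bigr)\Bigr]\qquad(k\le K).
\end{equation}
This bound is trivial if $K=0$.

Now let $k>K$, and use \eqref{eq:unroll} with $n=k-K$. The whole path follows $\sigma^\circ$. Deleting the translations and replacing $Z$ by an optimally coupled sample of $\eta^\circ(H_n)$ produces the law $\eta^\circ(h)$. Thus
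\begin{equation}\label{eq:late}
W_p(\eta_k(h),\eta^\circ(h))\le\gamma^nD_p(\eta_K,\eta^\circ)+\sum_{i=1}^d\Bigl\|\sum_{t=1}^n\gamma^tc_{k-t}(H_{t,i})\Bigr\|_{L^p}.
\end{equation}
A termwise bound on the last sum would lose a factor of $n$. We instead show that it telescopes in conditional expectation.

Fix $i$, write $H_{t,i}=(S_t,A_t)$, and put $X_t=\gamma^tc_{k-t}(S_t,A_t)\ge0$. Let $\cF_t$ be generated by $H_0,\ldots,H_t$. Define $e_j=q_j-Q^*$ and $u_j(s)=\max_aq_j(s,a)-V^*(s)$. For $1\le t\le n$ the action $A_t$ is optimal, so
\begin{equation}
X_t=\gamma^tu_{k-t}(S_t)-\gamma^te_{k-t}(S_t,A_t).
\end{equation}
For $t<n$, value iteration gives $e_{k-t}(S_t,A_t)=\gamma\bE[u_{k-t-1}(S_{t+1})\mid\cF_t]$. Summing and using \eqref{eq:residual}, we obtain
\begin{equation}\label{eq:tail}
\bE\Bigl[\sum_{j=t}^nX_j\Bigm|\cF_t\Bigr]=\gamma^tu_{k-t}(S_t)-\gamma^n\bE[e_K(S_n,A_n)\mid\cF_t]\le2\varepsilon_0\gamma^k.
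\end{equation}
We now apply Khas'minskii's argument. For $m=\lceil p\rceil$, nonnegativity gives
\begin{equation}
\bE\Bigl[\Bigl(\sum_{t=1}^nX_t\Bigr)^m\Bigr]\le m!\sum_{t_1\le\cdots\le t_m}\bE[X_{t_1}\cdots X_{t_m}]\le m!\,(2\varepsilon_0\gamma^k)^m.
\end{equation}
For the last inequality, condition on $\cF_{t_{m-1}}$, sum over $t_m$ using \eqref{eq:tail}, and repeat. Each of the $d$ norms in \eqref{eq:late} is therefore at most $2\lceil p\rceil\varepsilon_0\gamma^k$. Together with \eqref{eq:early} at $k=K$, this proves \eqref{eq:uncond}.

If $\eta_0=\eta^\circ$, then $\varepsilon_0=0$, and \eqref{eq:uncond} shows that $\eta^\circ$ is fixed. It is the only fixed point because all orbits converge to it. Finally, suppose that the optimal policy is unique and $k\ge K$. Every greedy action passes the test, and only $\sigma^\circ(s)$ does so. Hence $\sigma^\circ$ is the only greedy selector and $c_k(s,\sigma^\circ(s))=0$, which gives $\widehat\cT\eta_k=\cT_G\eta_k$.
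\end{proof}

The rate $\gamma^k$ in \eqref{eq:rate} and \eqref{eq:uncond} is sharp on every JMDP to which they apply. Starting from $\eta^\circ\oplus1$, the means are $Q^*+\gamma^k$, so the distance to the limit is at least $\gamma^k$.

\begin{corollary}
For every integer $n\ge1$ and every $\eta_0\in\cE_n$, the mixed moments of $(\widehat\cT^k\eta_0)(h)$ of degree at most $n$ converge to those of $\eta^\circ(h)$ with error $O(\gamma^k)$, uniformly in $h$.
\end{corollary}
\begin{proof}
The values at $x$ and $y$ of a monomial of degree $j\ge1$ differ by at most $j\|x-y\|_\infty(\|x\|_\infty+\|y\|_\infty)^{j-1}$. Apply H\"older's inequality under an optimal $W_n$ coupling and use \eqref{eq:uncond} with $p=n$. The same bound shows that the $n$th moments remain bounded.
\end{proof}

\section{Examples}

The following two-action examples separate Condition~\ref{cond:law} from the earlier hypotheses. Unspecified rewards are zero, and all actions are optimal.

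\subsection{Ties with a common joint law}

Take one state, and let the two rewards be $(\xi,1-\xi)$ for a fair bit $\xi$. After the first step, all coordinates use the same action and receive a common sequence of independent fair bits. This holds under either selector, so Condition~\ref{cond:law} is satisfied. Theorem~\ref{thm:exact} gives convergence although the optimal policy is not unique.

\subsection{Equal marginals with different couplings}

From a state $e$, the two actions lead to $u$ and $u'$, respectively. From $u$ they lead to $x$ and $y$, while both lead from $u'$ to $x$. Each of $x$ and $y$ pays a fair bit, shared by its actions, and moves to an absorbing state. The scalar return laws do not depend on the selector. However, the two coordinates at $h_e$ are equal if the selector chooses $x$ at $u$, and independent if it chooses $y$. By Theorem~\ref{thm:exact}, scalar greedy iteration always converges here, while joint greedy iteration has a cycle of period two for some rule.

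\subsection{Equal low-order moments with different laws}

Fix an integer $M\ge2$. An entry state leads to a choice state, which leads to an absorbing state. At the choice state, the two actions pay $j/M$, where $j$ has the $\mathrm{Binomial}(M,\tfrac12)$ law conditioned to be even or odd, respectively. The identity
\begin{equation}
\sum_{j=0}^M(-1)^j\binom Mj j^i=0\qquad(0\le i<M)
\end{equation}
shows that the two rewards have the same moments of degree less than $M$. The selector affects only the coordinates starting at the entry state. These share one return, which is independent of the other coordinates. All mixed moments of degree less than $M$ therefore agree across selectors, but Condition~\ref{cond:law} fails. The order in Theorem~\ref{thm:moments} must thus grow with the number of reward values. The case $M=3$ shows that the second-moment condition of \citet{kaya-control} does not ensure convergence of the laws.

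\section{Conclusion}

Greedy JMDP iteration converges under all tie rules exactly when the optimal selectors share their joint return laws. This property has a finite moment test for finite reward sets, whereas convergence under the lowest-index rule is undecidable. A residual test and a translation of the continuation law give convergence on every finite JMDP at the rate of ordinary value iteration. Our results concern exact backups, and we do not claim that the moment order in Theorem~\ref{thm:moments} is optimal. Reducing that order and analyzing sampled backups are left open.

\end{document}
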